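# Sparse Regression on Every Isotropic Random Field: Consistency without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariates of a climate regression are values of a random field. As the observation sites become dense, the restricted eigenvalues behind the guarantees for the sparse group lasso tend to zero. We prove that isotropy of the field can take their place. Fix any isotropic covariance on $\mathbb R^d$, $d\ge2$, any sites, and any $k$-sparse coefficient vector. Given the covariance, a polynomial-time estimator attains prediction error $\sigma^2\,\mathrm{poly}(k,L)/n$ once $n\ge\mathrm{poly}(k,L)$. Here $L$ is logarithmic in the problem size, the spatial resolution and the coefficient size. We assume no regularity of the spectrum and no separation of the active sites. The proof rests on a new inequality, which bounds the maximum of a sum of $k$ plane waves on the sphere by its mean square, uniformly in the wave vectors.

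**Keywords:** sparse regression, isotropic random fields, group lasso, Turán-type inequalities

## 1 Introduction

Chatterjee et al. [3] predict land climate from six variables measured over the oceans. They justify the sparse group lasso through the restricted strong convexity framework of [13]. Spatial data fit this framework poorly. Nearby sites are almost collinear, so the curvature constant vanishes under grid refinement. Chatterjee et al. leave the treatment of discretely sampled continuous fields to future work.

The obstacle is computational. Best subset selection has prediction error $O(\sigma^2k\log p/n)$ for every covariance, but it searches about $p^k$ models. The sharp theory of the sparse group lasso assumes a well-conditioned covariance [1]. Efficient methods for ill-conditioned designs are known in several special situations:

- covariates and response that are jointly walk-summable [7];
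- dependency graphs of small treewidth [8];
- known covariances with few outlying eigenvalues [9];
- supports drawn uniformly at random [2].

An isotropic field can have a dense precision matrix and a majority of tiny eigenvalues. Moreover, the predictors found in [3] are clustered in space.

Isotropy is the basic modeling assumption of geostatistics, and we show that it suffices. Our contributions are the following.

1. We bound the maximum on the sphere of a sum of $k$ plane waves by $\mathrm{poly}(k,L)$ times its $L^2$ norm, up to an error of order $e^{-L}$ (Theorem 2).
2. We deduce that, in each frequency band, distant clusters of active sites cannot cancel and can be located (Lemma 3).
3. We obtain a polynomial-time estimator with the fast rate $1/n$ for every isotropic covariance, including multivariate ones (Theorem 3).

To our knowledge, no earlier efficient method covers this class with $\mathrm{poly}(k,L)$ samples. Our exponents depend only on $d$, but they are very large.

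Several ideas have precedents. Enlarging the feature set, leaving detected features unpenalized and refitting come from [9], which asks for natural tractable families of ill-conditioned covariances. Discarding directions in which sources collide resembles hashing in sparse Fourier algorithms [6]. On an interval, the analogue of Theorem 2 is known [10, 4], with proofs that use the linearity of the phases. Stable splitting of far fields is studied in [5], under separation conditions that depend on the diameters of the sources. Our condition depends on the number of points instead.

Section 2 states the problem. Section 3 proves the inequality, and Section 4 proves consistency. Section 5 discusses computation, and Section 6 concludes.

## 2 Problem Statement

We observe
$$y=X\theta^*+w,\qquad X\in\mathbb R^{n\times p},\qquad \|\theta^*\|_0\le k\le p,\qquad \|\theta^*\|_1\le B.\tag{2.1}$$
Covariate $j$ is one of $m\le p$ variables, measured at a site $z_j\in\mathbb R^d$, where $d\ge2$. Several covariates may share a site. We scale the sites to have diameter at most $1$, and let $\delta\le1$ be a lower bound on the distance between distinct sites.

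The field is *isotropic* if the covariance of any two variables at two points is a continuous function of the distance. We take unit variances. Let $du$ be the uniform probability on $S^{d-1}$. The Bochner–Cramér theorem and averaging over rotations [14] give a measure $\mu$ on $[0,\infty)$ such that the covariance matrix $\Sigma$ is the Gram matrix of
$$e_j(\rho,u)=b_j(\rho)\,e^{i\rho z_j\cdot u}\in\mathcal H:=L^2(\mu\times du;\mathbb C^m).\tag{2.2}$$
The profile $b_j$ has unit norm and depends only on which variable is measured. We regard $\mathcal H$ as a real Hilbert space and put $\Phi\theta=\sum_j\theta_je_j$. Then $\|\Phi\theta\|^2=\theta^T\Sigma\theta=:\|\theta\|_\Sigma^2$.

The measure and the profiles are arbitrary. Matérn, Gaussian, band-limited and oscillating Bessel covariances are all included. Taking $d=3$ covers sites on the globe with chordal distance.

The rows $X_i$ are i.i.d. and centered, and for all $v$,
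$$\|\langle X_i,v\rangle\|_{\psi_2}\le c_0\|v\|_\Sigma,\qquad \mathbb E\langle X_i,v\rangle^2\ge c_0^{-2}\|v\|_\Sigma^2 .\tag{2.3}$$
Thus $\Sigma$ need only match the true covariance up to constant factors. The noise is independent of $X$ and has independent entries of $\psi_2$ norm at most $\sigma$. The estimator is given (2.2), $k$, $B$, $\sigma$ and $c_0$. Its goal is to make $\|\hat\theta-\theta^*\|_\Sigma$ small.

## 3 Concentration of Sparse Sums of Plane Waves

**3.1 Formulation:** Let $f(u)=\sum_{j=1}^kc_je^{i\xi_j\cdot u}$ on $S^{d-1}$, with $c_j\in\mathbb C$ and $\xi_j\in\mathbb R^d$. For $L\ge1$ we shall prove
$$\max|f|\le(2kL)^{C_d}\big(\|f\|_{L^2(du)}+e^{-L}\|c\|_1\big).\tag{3.4}$$
All other notation in this section is local to it.

We first take $d=2$. By rotation it suffices to bound $f(0,1)$. Write $u=(\tau s,\sqrt{1-\tau^2s^2})$ with $\tau=1/2$. Up to an additive constant, each phase has the form
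$$\varphi_x(s)=as+b\psi(s),\qquad \psi(s)=\tau^{-2}\big(1-\sqrt{1-\tau^2s^2}\big),\qquad x=(a,b).$$
We use the norm $|x|=|a|+|b|$.

A *zoom* by $K$ substitutes $s/K$ for $s$. It replaces $\tau$ by $\tau/K$ and $(a,b)$ by $(a/K,b/K^2)$. Hence distances shrink by a factor between $K$ and $K^2$. All estimates below are uniform in $\tau\le1/2$.

On the complex unit disc, $|\varphi_x(s)|\le2|x||s|$ and $|\varphi_x''|\le2|x|$. Let $s_x$ minimize $|\varphi_x'|$ on $I=[-\frac12,\frac12]$. Then
$$|\varphi_x'(s)|\ge|x|\,|s-s_x|/5\qquad(s\in I).\tag{3.5}$$
Indeed, if $|a|\ge4|b|$ then $|\varphi_x'|\ge|a|/2$. Otherwise $|\varphi_x''|\ge|b|\ge|x|/5$.

A *packet* at position $x$ is a function $he^{i\varphi_x}$ whose *amplitude* $h$ is holomorphic in the unit disc. We write $\|h\|$ for the supremum of $|h|$ there. Define
$$[F]=\sup_J|J|^{-1/2}\Big|\int_JF\Big|,\qquad\|F\|_*=\sup_x\,[Fe^{-i\varphi_x}1_I],$$
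where $J$ ranges over intervals. We have $[F]\le\|F\|_2$, and convolution with a probability density does not increase $[F]$.

By (3.5) and van der Corput's lemma, $|\int_Jhe^{i\varphi_x}|\le C\|h\|\min(|J|,|x|^{-1/2})$ for $J\subset I$. Therefore
$$[he^{i\varphi_x}1_I]\le C\|h\|(1+|x|)^{-1/4}.\tag{3.6}$$

The analysis has three parts:

1. filling small holes in an exponential sum;
2. showing that a packet with sparse surroundings cannot be cancelled;
3. showing that $O(\log 2kL)$ zooms remove all packets.

**3.2 Filling Small Holes:** We use the following result of Nazarov [12].

**Theorem 1 (Nazarov).** *Let $P$ be a trigonometric polynomial with at most $N$ nonzero terms. Let $E$ be a subset of the circle of normalized measure $|E|\le1/2$. Then $\|P\|_{L^2}\le Ce^{CN|E|}\|P\|_{L^2(E^c)}$, with $C$ absolute.*

Let $1\le N\le M$ and $Y(u)=\sum_{j\le N}e^{i\omega_ju}A_j(u)$. Assume that the $\omega_j$ are real, and that the $A_j$ are holomorphic and bounded by $e^M$ in $|u|<2$.

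Choose integers $n_j$ with $|\omega_j-\pi n_j|\le\pi/2$. Under the substitution $u=\pi^{-1}\arcsin z$, the function $e^{i(\omega_j-\pi n_j)u}A_j(u)$ is holomorphic and bounded by $e^{M+1}$ in $|z|<1$. Let $P_j$ be its Taylor polynomial of degree $\lceil6M\rceil$. It has error at most $1/N$ on $|z|\le1/2$, and it is bounded by $e^{CM}$ on $|z|\le1$. Put
$$P(u)=\cos^{2q}(\pi u/2)\sum_je^{i\pi n_ju}P_j(\sin\pi u),\qquad q=\lceil C'M\rceil .$$
For $C'$ large, $|P-\cos^{2q}(\pi u/2)Y|\le1$ on $[-1,1]$. On $|u|\le1/6$ this follows from the Taylor error, and elsewhere from the cosine factor.

The polynomial $P$ has period $2$ and at most $CNM$ terms, so $|P(0)|\le\sqrt{CNM}\|P\|_{L^2}$. Theorem 1 now gives:

**Lemma 1.** *For such $Y$ and any $E\subset[-1,1]$ of length at most $1$,*
$$|Y(0)|\le CNMe^{CNM|E|}\Big(1+\sup_{[-1,1]\setminus E}|Y|\Big).$$

**3.3 Analysis of an Isolated Packet:** Put $\gamma=10^{-3}$ and fix $R\ge1$. We take $\eta_0>0$ sufficiently small in terms of $R$, and set $R'=\eta_0^{-5}$. Let $\lambda\ge1$. Consider a finite sum $W=h_0+\sum_{j\ge1}h_je^{i\varphi_{x_j}}$ with $\|h_0\|\le e^{R\lambda}$. For $j\ge1$ assume
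$$\|h_j\|\le e^{\alpha_j},\qquad\alpha_j\ge\lambda,\qquad|x_j|>R'\lambda,\qquad\sum_{j\ge1:\,|x_j|\le\rho\lambda}\alpha_j\le\lambda\rho^{2\gamma}\quad(\rho>0).\tag{3.7}$$
We bound $h_0$ by filtering out the other packets, the most distant first. A filter fails near the points $s_{x_j}$, and Lemma 1 fills these holes.

*Scales.* Put $x_0=0$ and
$$\eta_{i+1}=\eta_i^2,\qquad\nu_i=\eta_i^{-1/100},\qquad M_i=\lceil3\lambda\nu_i\rceil,\qquad\mathcal J_i=\{j:|x_j|\le\lambda\eta_i^{-5}\}.$$
Let $W_i$ be the part of $W$ indexed by $\mathcal J_i$. Then $W_0=h_0$, and $W_{i^*}=W$ for some $i^*$. By (3.7),
$$|\mathcal J_i|\le2\nu_i,\qquad\sum_{j\in\mathcal J_i}\|h_j\|\le e^{2\lambda\nu_i}.$$

Let $\beta_i$ be the $M_i$-fold convolution of the uniform density on $[-\eta_i/M_i,\eta_i/M_i]$. For $l\le M_i$, its $l$-th derivative is a measure of total variation at most $(M_i/\eta_i)^l$. Put $\kappa_i=\beta_i*\dots*\beta_{i^*}$, which is supported in $[-2\eta_i,2\eta_i]$.

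*Filtering.* With $C_1=1500$, we claim that for $|s|\le\frac12-2\eta_i$,
$$|s-s_x|\ge C_1\Big(\eta_i+\frac{M_i}{\eta_i|x|}\Big)\quad\Longrightarrow\quad|(he^{i\varphi_x})*\kappa_i(s)|\le e^{-M_i}\|h\|.\tag{3.8}$$
It suffices to bound the convolution with $\beta_i$ at each $s'$ within $\eta_i$ of $s$. Drop the index $i$. Write the packet at $s'+u$ as $e^{i\omega u}A(u)$, where $\omega=\varphi_x'(s')$. By (3.5), $|\omega|\ge e^5(2M/\eta+|x|\eta)$.

On discs of radius $\min(\eta,M/(|x|\eta))$ centered in $[-\eta,\eta]$, we have $|A|\le e^{4M}\|h\|$. Cauchy's estimate gives $|A^{(l)}|\le e^{4M}\|h\|(M/\eta+|x|\eta)^l$ for $l\le M$. Integrating by parts $M$ times bounds the convolution by
$$e^{4M}\|h\|\,(2M/\eta+|x|\eta)^M|\omega|^{-M}\le e^{-M}\|h\|.$$

*Downward induction.* Let $I_i=\{|s|\le\frac12-10\eta_i\}$. Let $H_i$ be the $2C_1\eta_i$-neighborhood of $\{s_{x_j}:j\in\mathcal J_i,\ j\ne0\}$. We construct functions $Z_i$ on $\mathbb R$ and numbers $B_i\ge1$ with
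$$Z_i=W_i*\kappa_i\ \text{ on }I_i\setminus H_i,\qquad[Z_i]\le B_i,\qquad\sup|Z_i|\le2B_iM_i\eta_i^{-1/2}.\tag{3.9}$$
One integration by parts shows that $|F*\beta_i|\le2[F]M_i\eta_i^{-1/2}$. We may therefore start with $Z_{i^*}=(W1_I)*\beta_{i^*}$ and $B_{i^*}=1+[W1_I]$.

Assume (3.9) for $i+1$. Write $\eta=\eta_i$ and $Y=W_i*\kappa_{i+1}$. Packets in $\mathcal J_{i+1}\setminus\mathcal J_i$ have $|x_j|\eta^4\ge M_{i+1}$. By (3.8),
$$|Y-Z_{i+1}|\le e^{-\nu_{i+1}}\le\eta\qquad\text{on }I_{i+1}\setminus H_{i+1}.$$

Let $\Omega$ be the $\eta$-neighborhood of $I_i\setminus H_i$. Take $s_0\in\Omega$ and $\ell=\eta^{3/2}$. The window $[s_0-\ell,s_0+\ell]$ lies in $I_{i+1}$. Its distance from each $s_{x_j}$, $0\ne j\in\mathcal J_i$, is at least $(2C_1-2)\eta$. There are two kinds of packets in $\mathcal J_i$.

- Those with $|x_j|\ell^2\ge M_{i+1}$ together contribute at most $1$ to $Y$ on the window, by (3.8).
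- Each other packet equals $e^{i\omega_ju}A_j(u)$ at $s_0+u$, with $\omega_j$ real and $|A_j|\le e^{10M_{i+1}}$ on $|u|<3\ell$. Convolution with $\kappa_{i+1}$ preserves this form on $|u|<2\ell$.

Rescale the window and apply Lemma 1 to the second kind, with holes $H_{i+1}$. We have $NM\le C\lambda\eta^{-0.03}$ and $|H_{i+1}|\le C\eta^{1.98}$, so $|E|\le C\eta^{0.48}$. Also $\sup|Z_{i+1}|\le8\lambda\eta^{-1.02}B_{i+1}$. Hence
$$\sup_\Omega|Y|\le C\lambda^2\eta^{-1.05}e^{C\lambda\eta^{0.45}}B_{i+1}.$$
The function $F=(Y-Z_{i+1})1_\Omega$ therefore satisfies $\|F\|_1\le C\lambda^2\eta^{0.93}e^{C\lambda\eta^{0.45}}B_{i+1}$. Define
$$Z_i=(Z_{i+1}+F)*\beta_i,\qquad B_i=B_{i+1}+\|F\|_1(M_i/\eta)^{1/2}.$$
On $I_i\setminus H_i$ we have $Z_i=Y*\beta_i=W_i*\kappa_i$. The two bounds in (3.9) follow from $\|\beta_i\|_2^2\le\|\beta_i\|_\infty\le M_i/\eta$. Moreover,
$$B_i/B_{i+1}\le1+\lambda^3\eta^{0.4}e^{\lambda\eta^{0.4}}\le\exp(4\lambda\eta^{0.1}).$$
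Thus $B_0\le e^{\lambda/32}B_{i^*}$. Since $H_0$ is empty, $|h_0*\kappa_0|\le8\lambda\eta_0^{-0.51}B_0$ on $[-\frac14,\frac14]$.

*Removing the filter.* Let $P$ be the Taylor polynomial of $h_0$ of degree $q=\lceil2R\lambda\rceil$. Then $|h_0-P|\le1$ on $|s|\le1/2$. Put $r=\sqrt{\eta_0}$. By Bernstein's growth inequality, the maximum of $|P*\kappa_0|$ on the disc $|s|\le r$ is at most $e^{Cqr}$ times its maximum on $[-\frac14,\frac14]$.

Give polynomials of degree at most $q$ the supremum norm on this disc. Differentiation then has norm at most $q/r$. Averaging over $[-t,t]$ is therefore within $e^{qt/r}-1$ of the identity. If $qt/r\le1/4$, its inverse has norm at most $e^{2qt/r}$.

The kernel $\kappa_0$ is a product of such averages, with each $t\le\eta_0/\lambda$ and $\sum t\le2\eta_0$. So the total loss in passing to $P$ on the disc is $e^{Cq\sqrt{\eta_0}}\le e^{\lambda/32}$. Since $\lambda\le16e^{\lambda/16}$, we have proved:

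**Lemma 2.** *For every $R\ge1$ there are $R'=R'(R)$ and $C(R)$ such that $\|h_0\|\le e^{R\lambda}$ and (3.7) imply*
$$|h_0(s)|\le C(R)\,e^{\lambda/8}\big(1+[W1_I]\big)\qquad(s\in\mathbb C,\ |s|\le1/R').$$

**3.4 Analysis across Scales:** Fix $R_0\ge20$ so that $4N(7+\log_2N)\le\rho^{2\gamma}$ whenever $\rho\ge R_0$ and $N=\max(16,\rho^\gamma)$. Put
$$R_{t+1}=\max\big(40R_t,\,R'(3R_t)\big)\qquad(0\le t\le700).$$
Let $\beta=\gamma/4$. Fix $K\ge10^5R_{701}$ with $K^\beta\ge2^{11}$. These are absolute constants. We may assume that $L$ is a power of two.

Generation $g$ uses the coordinates reached after $g$ zooms by $K$. In these coordinates, let $n_g(x,r)$ count the original $k$ positions within distance $r$ of $x$.

In each generation we keep a sum $W^g$ of packets located at original positions. Each packet has a *level* in $\{1,2,4,\dots,L\}$. We maintain three properties, for a number $T_g$.

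- **(i)** $\|W^g\|_*\le T_g$.
- **(ii)** In any ball of radius $\lambda$, the packets of level $\lambda$ satisfy $\sum\|h_j\|\le e^\lambda T_g$.
- **(iii)** For each packet of level $\lambda$ at $x$, some $r\ge\lambda$ satisfies $n_g(x,r)\ge2^g(\lambda/L)(r/\lambda)^\beta$.

They hold for $W^0=f$, with all levels equal to $L$ and $T_0=C\|f\|_2+e^{-L}\|c\|_1$. To pass to generation $g+1$, normalize $T_g=1$.

A packet of level $\lambda$ at $x$ is *crowded* if the following holds for some level $\lambda'$ and some real $N\ge16$, where $l=\lambda/\lambda'$: the ball of radius $K\lambda N^{1/\gamma}$ about $x$ contains at least $N\max(l,l^2)$ packets of level $\lambda'$ at mutual distances at least $\lambda'$. Otherwise the packet is *lonely*.

**3.4.1 Lonely Packets:** Let $x$ be lonely, of level $\lambda$, and put $N(\rho)=\max(16,(\rho/K)^\gamma)$. The packets of level $\lambda'$ within $\rho\lambda$ of $x$ are covered by fewer than $N(\rho)\max(l,l^2)$ balls of radius $\lambda'$. In particular, there are none if $\lambda'\ge N(\rho)\lambda$.

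Call a packet *heavy for $x$* if its level is at least $\lambda/4$, and *light* otherwise. By (ii), the light packets within $\rho\lambda$ of $x$, for $\rho\ge1$, satisfy
$$\sum\|h_j\|\le C\rho^\gamma\lambda^2e^{\lambda/8}\le C\rho^\gamma e^{\lambda/6}.\tag{3.10}$$
Let $W$ be the sum of the heavy packets, multiplied by $e^{-i\varphi_x}$. Summing (3.6) over dyadic $\rho$ for the light packets, and using (i), gives $[W1_I]\le Ce^{\lambda/6}$.

The heavy packets within $K\lambda$ of $x$ are covered by fewer than $350$ balls of radius at most $8\lambda$. Each ball meets at most two of the annuli $R_t\lambda<|\cdot-x|\le R_{t+1}\lambda$. Hence some annulus, of index $t(x)\le700$, contains no heavy packet. Let $A(x)$ be the set of heavy packets inside that annulus.

For a set $A$ of packets, write $h_{A,x}=\sum_{j\in A}h_je^{i\varphi_{x_j-x}}$. By (ii), $\|h_{A(x),x}\|\le e^{3R_{t(x)}\lambda}$.

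For each level $\lambda'$, group the remaining heavy packets around a maximal $\lambda'$-separated subset of their positions. Each group is a single packet with amplitude at most $e^{3\lambda'}$. Give it $\alpha=4\lambda'\ge\lambda$. The values of $\alpha$ within $\rho\lambda$ of $x$ sum to at most $4\lambda N(\rho)(7+\log_2N(\rho))$, and the sum is empty if $\rho<R_0$. So (3.7) holds, and Lemma 2 gives
$$|h_{A(x),x}(s)|\le Ce^{\lambda/3}\qquad(|s|<1/K).\tag{3.11}$$

**3.4.2 Merging:** Go through the lonely packets in order of increasing level. If $x$ is still unused, *select* it. Let $A'(x)$ consist of the unused members of $A(x)$, and mark them as used. Selected packets of the same level $\lambda$ are $\lambda$-separated. We claim that
$$|h_{A'(x),x}(s)|\le C_{t(x)}\exp\big((\tfrac13+2\cdot10^{-5}\,t(x))\lambda\big)\le Ce^{\lambda/2}\qquad(|s|<1/K).\tag{3.12}$$

Suppose that $x'$, of level $\lambda'\le\lambda$, was selected earlier, and that $A'(x')$ meets $A(x)$. A common member has level between $\lambda/4$ and $8\lambda'$. Hence
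$$\lambda\le32\lambda',\qquad|x-x'|\le R_{t(x)}\lambda+R_{t(x')}\lambda'.$$
By separation, there are at most $C$ such $x'$.

If $t(x)\le t(x')$, then $|x-x'|\le R_{t(x')+1}\lambda'$. As $x$ is heavy for $x'$, it would lie in $A(x')$ and be used already. Thus $t(x')<t(x)$. It follows that $A'(x')$ lies within $3R_{t(x)}\lambda$ of $x$. So every member of $A'(x')$ that is heavy for $x$ belongs to $A(x)$.

Consequently $h_{A'(x),x}$ equals
$$h_{A(x),x}-\sum_{x'}e^{i\varphi_{x'-x}}h_{A'(x'),x'}$$
plus the contributions of some light packets within $R_{701}\lambda$ of $x$. On $|s|<1/K$, every phase factor involved has modulus at most $\exp(2\cdot10^{-5}\lambda)$. Now (3.10), (3.11) and induction on $t(x)$ prove (3.12).

Replace each $A'(x)$ by one packet at $x$, with amplitude $h_{A'(x),x}$ and level $\lambda/2$. If $\lambda=1$, *discard* this packet instead. The unused packets are all crowded, and they keep their levels. Zoom by $K$ to obtain $W^{g+1}$.

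Property (ii) holds with $T_{g+1}=C$. This follows from (3.12), the separation of selected packets, and the fact that a new ball of radius $\lambda$ is covered by $C$ old ones.

The discarded packets have amplitudes at most $C$. They are lonely and $1$-separated before the zoom. So any new ball of radius $\rho\ge1$ contains at most $C\rho^\gamma$ of them, and by (3.6) their sum has $\|\cdot\|_*\le C$. The zoom multiplies $\|W^g\|_*$ by at most $\sqrt K$. Hence (i) also holds with $T_{g+1}=C$.

**3.4.3 Counting:** It remains to verify (iii). For a packet whose level was halved, replace $r$ by $r/2$.

Now let $x$ be crowded, with parameters $\lambda',l,N$. The ball contains at least one packet of level $\lambda'$, so we may enlarge $N$ to ensure $N\ge1/l$. Put
$$Q=N\max(1,l),\qquad t=\lfloor\tfrac14\log_2Q\rfloor\ge1,\qquad r_1=K\lambda N^{1/\gamma}.$$
There are at least $Ql$ separated packets $x_j$ of level $\lambda'\le r_1$ within $r_1$ of $x$. We need some $r\ge K\lambda$ with
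$$n_g(x,r)\ge2^{g+1}(\lambda/L)\big(r/(K\lambda)\big)^\beta.\tag{3.13}$$
For $r=2r_1$, it is enough to show $n_g(x,2r_1)\ge2^gQ^{3/4}\lambda/L$. If $t>g$, the positions $x_j$ themselves give this count.

Suppose $t\le g$. In generation $g-t$, each $x_j$ carried a packet of level at least $\lambda'$. Property (iii) for that generation gives numbers $v_j\ge K^{-t}$ with
$$n_g(x_j,v_j\lambda')\ge2^{g-t}(\lambda'/L)(K^tv_j)^\beta.$$
If every $v_j<1/2$, these balls are disjoint and lie within $2r_1$ of $x$. Together they hold at least $2^{g-t}Q\lambda/L$ positions, which suffices.

If some $v_j\ge1/2$, take $r=r_1+v_j\lambda'$. Then $r/(K\lambda)\le3v_jN^{1/\gamma}$. So the right side of (3.13) is at most $2^{g+2}(\lambda/L)v_j^\beta N^{1/4}$. The ball about $x_j$ alone suffices, because
$$2^{-t}K^{t\beta}\ge2^{10t}\ge4Q\ge4lN^{1/4}.$$
This proves (iii).

**3.4.4 The Inequality:** By (iii), no packet remains once $2^g>kL$. Thus $f(0,1)$ is the sum of the values at $s=0$ of at most $k$ discarded packets. Each is at most $C^{2+\log_2kL}T_0$ in modulus. This proves (3.4) for $d=2$, with a constant $A=(2kL)^C$.

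For $d>2$, restrict $f$ to a great circle through a given point $u_0$, with angle $\vartheta$ measured from $u_0$. The restriction is a planar sum of $k$ waves. The set $|\sin\vartheta|\le(2A)^{-2}$ contributes at most $1/(2A)$ times the maximum on the circle to the $L^2$ norm. Absorbing this term gives
$$|f(u_0)|\le(2A)^{d-1}\Big(\int|f|^2|\sin\vartheta|^{d-2}\tfrac{d\vartheta}{2\pi}\Big)^{1/2}+2Ae^{-L}\|c\|_1 .$$
Averaging over the circles yields:

**Theorem 2.** *For every $d\ge2$ there is $C_d$ such that (3.4) holds for all $k,L\ge1$, all $c\in\mathbb C^k$ and all $\xi_1,\dots,\xi_k\in\mathbb R^d$.*

## 4 Consistency of a Screened Group Lasso

Fix an integer $L\ge\log(4p/\delta)$. Constants may now depend on $d$ and $c_0$. A quantity is *moderate* if it is at most $C(mkL)^{C'}$, with $C'$ depending only on $d$. Let $A$ be the moderate constant in (3.4).

**4.1 Directions:** Let $\omega=c/(kA)^2$, with $c$ a small constant. Let $\{u_\alpha\}$ be a maximal $\omega$-separated subset of the sphere, with $N_\omega$ elements. Put $\chi_\alpha(u)=\chi(|u-u_\alpha|/\omega)$. Here $0\le\chi\le1$ equals $1$ on $[0,1]$, vanishes beyond $2$, and satisfies $|\chi^{(l)}|\le(Cl^2)^l$. Then $1\le\sum_\alpha\chi_\alpha^2\le C$. Let $\Pi_N$ be the orthogonal projection onto spherical polynomials of degree at most $N$.

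Say that $\alpha$ *avoids* $z$ if $u_\alpha$ is at distance at least $4\omega$ from both of $\pm z/|z|$. All but $C_2$ indices avoid a given $z\ne0$. We need three estimates, the first and third for $\alpha$ avoiding $z$:
$$\begin{aligned}
\Big|\int\chi_\alpha^2e^{iz\cdot u}du\Big|&\le\big(CL^C/(\omega^2|z|)\big)^L,\\
\|(1-\Pi_N)(\chi_\alpha e^{iz\cdot u})\|_2&\le\big(CL^C(\omega^{-1}+|z|)/N\big)^{2L},\\
\|\Pi_N(\chi_\alpha e^{iz\cdot u})\|_2&\le N^d\big(CL^CN/(\omega^2|z|)\big)^L.
\end{aligned}\tag{4.14}$$
For the first, integrate by parts $L$ times in the polar angle from $z$. Its sine is at least $\omega$ on the support. For the second, use $\|(1-\Pi_N)g\|_2\le N^{-2L}\|\Delta_S^Lg\|_2$, where $\Delta_S$ is the spherical Laplacian. For the third, pair with a polynomial of unit norm and argue as for the first. The $l$-th derivatives of that polynomial along great circles are at most $CN^{d+l}$.

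Choose moderate $\Lambda$, $N$ and $D$, in that order. We require the three bounds to be at most $\varepsilon_1=e^{-2L}/N_\omega$ for $|z|\ge\Lambda$, for $|z|\le2k\Lambda$ and for $|z|\ge D$, respectively.

**4.2 Bands and Groups:** Let $J\ge1$ be least with $2^{J-1}\delta>k\Lambda+1$. Then $J$ is moderate. Band $0$ is $\rho<1$. Band $s$, for $0<s<J$, is $2^{s-1}\le\rho<2^s$. Band $J$ is $\rho\ge2^{J-1}$.

Write $v_s$ for the restriction of $v\in\mathcal H$ to band $s$. Put $d_s(i,j)=2^{s-1}|z_i-z_j|$. For $\rho$ in band $s$:

- if $s\ge1$, then $\rho|z_i-z_j|\ge d_s(i,j)$;
- if $d_s(i,j)\le k\Lambda+1$, then $\rho|z_i-z_j|\le2d_s(i,j)$. In band $J$ this holds because the two sites then coincide.

The *group* $V_{s,i}\subset\mathcal H$ is spanned by the restrictions to band $s$ of $b(\rho)e^{i\rho z_i\cdot u}P(\rho u)$. Here $b$ ranges over the $m$ profiles, and $P$ over complex polynomials of degree at most $C(k\Lambda+L)$. In band $J$ we use only constant $P$. Each group has moderate dimension. Taylor expansion gives
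$$\operatorname{dist}\big((e_j)_s,V_{s,i}\big)\le e^{-L}\qquad\text{if }d_s(i,j)\le k\Lambda+1.\tag{4.15}$$

**4.3 Screening:** For $s\ge1$, define the trimmed energy
$$T_{s,i}(v)=\min_{\mathcal G}\Big(\sum_{\alpha\in\mathcal G}\big\|\Pi_N(\chi_\alpha e^{-i\rho z_i\cdot u}v_s)\big\|^2\Big)^{1/2}.\tag{4.16}$$
The projection acts in $u$, and $\mathcal G$ ranges over sets that omit at most $C_2k$ indices. Since $\sum\chi_\alpha^2\le C$, the map $T_{s,i}$ is $C_3$-Lipschitz for a constant $C_3$.

Let $S$ be the support of $\theta^*$, and let $f=\Phi\theta^*$. Suppose first that $d_s(i,j)\ge D$ for all $j\in S$. Keep the indices that avoid every $z_j-z_i$. The third estimate in (4.14) then gives $T_{s,i}(f)\le\sqrt{N_\omega}\,\varepsilon_1B\le e^{-L}B$.

Next, join $j,j'\in S$ when $d_s(j,j')<\Lambda$, and call the connected components *clusters*. Their diameters are below $k\Lambda$. Let $a$ be a cluster, let $i\in a$, and put $f_a=\sum_{j\in a}\theta_j^*(e_j)_s$.

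Take the minimizing set in (4.16) for $v=f$. Delete the indices that fail to avoid some $z_j-z_{j'}$ with $j\in a$ and $j'\in S\setminus a$. Call the result $\mathcal G'$. The caps of radius $\omega$ around the omitted indices have total measure at most $Ck^2\omega\le1/(8A^2)$.

Apply Theorem 2 to each component of $f_a(\rho,\cdot)$ and integrate in $\rho$. The omitted caps then carry energy at most $\frac14(\|f_a\|^2+e^{-2L}B^2)$. Hence
$$\sum_{\alpha\in\mathcal G'}\|\chi_\alpha f_a\|^2\ge\tfrac34\|f_a\|^2-\tfrac14e^{-2L}B^2 .$$

For $\alpha\in\mathcal G'$, the first estimate in (4.14) shows that $\|\chi_\alpha f_a\|^2$ is within $\varepsilon_1B^2$ of $\langle\chi_\alpha f_s,\chi_\alpha f_a\rangle$. Multiply both factors by $e^{-i\rho z_i\cdot u}$. By the second estimate, inserting $\Pi_N$ changes this inner product by at most $\varepsilon_1B^2$. Summing over $\alpha$ and applying Cauchy–Schwarz,
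$$\tfrac34\|f_a\|^2\le C\,T_{s,i}(f)\,\|f_a\|+3e^{-2L}B^2 .$$
We have proved:

**Lemma 3.** *Let $s\ge1$.*

*(a) If $d_s(i,j)\ge D$ for all $j\in S$, then $T_{s,i}(f)\le e^{-L}B$.*

*(b) If $i$ belongs to a cluster $a$, then $\|f_a\|\le C\big(T_{s,i}(f)+e^{-L}B\big)$.*

**4.4 The Estimator:** Split the sample into $2L$ batches of size $n'=\lfloor n/(2L)\rfloor$. Put
$$\varepsilon_{\min}=\Gamma_1\big(\sigma/\sqrt n+e^{-L}B\big),$$
where $\Gamma_1$ is sufficiently large and moderate. Let $\Phi^+$ be the pseudoinverse of $\Phi$. Start from $\theta=0$ and $\varepsilon=B$. While $\varepsilon>\varepsilon_{\min}$, perform the following round.

1. In each band $s\ge1$, flag the indices $i$ with $T_{s,i}(\Phi\theta)>(C_3+1)\varepsilon$. Keep a maximal subset of them that is $1$-separated for $d_s$. Let $U$ be the sum of $V_{0,1}$ and the groups of the kept pairs $(s,i)$.
2. On a fresh batch $(X,y)$, solve the constrained group lasso
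$$\hat v\in\operatorname*{argmin}_{v\in\mathcal K}\|y-X\Phi^+v\|_2^2,\tag{4.17}$$
where
$$\mathcal K=U+\Big\{\sum_{s,i}v_{s,i}:\ v_{s,i}\in V_{s,i},\ \sum_{s,i}\|v_{s,i}\|\le C_4kJ\varepsilon\Big\}.$$
3. Set $\theta=\Phi^+\hat v$ and halve $\varepsilon$.

There are at most $2L$ rounds. The output $\hat\theta$ is the last value of $\theta$.

**4.5 Main Result:** Initially $\|\theta-\theta^*\|_\Sigma\le\varepsilon$. We show that each round preserves this with high probability.

By Lemma 3(a), every flagged index is within $D$ of $S$. So at most $k(CD)^d$ indices are kept in each band, and $\dim U$ is moderate.

If a cluster has a flagged member, the whole cluster lies within $k\Lambda+1$ of a kept index. Otherwise Lemma 3(b) gives $\|f_a\|\le C\varepsilon$. There are at most $kJ$ clusters in all bands together. By (4.15), for $C_4$ large, some $v^\circ\in\mathcal K$ satisfies
$$\|v^\circ-f\|\le\zeta:=(J+1)e^{-L}B.$$
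Since $\Phi\Phi^+$ is an orthogonal projection, $\theta^\circ=\Phi^+v^\circ$ satisfies $\|\theta^\circ-\theta^*\|_\Sigma\le\zeta\le\varepsilon/4$.

Let $\mathcal T$ consist of the vectors $\Delta\in\Phi^+\mathcal K-\theta^\circ$ with $\|\Delta\|_\Sigma=\varepsilon/4$. Each $\Phi\Delta$ is a sum of two terms. One lies in the convex hull of at most $p(J+1)$ projected balls, each of moderate dimension and radius $2C_4kJ\varepsilon$. The other lies in the projection of $U$ and has norm at most $CkJ\varepsilon$. Since $\log p\le L$, the Gaussian width of $\mathcal T\cup-\mathcal T$ for $\|\cdot\|_\Sigma$ is at most $\Gamma\varepsilon$. Here $\Gamma\ge L$ is moderate.

We use two standard bounds: the matrix deviation inequality [11] and Talagrand's comparison inequality [15, Ch. 8]. Under (2.3), for a symmetric set of width $G$ and radius $r$, they give
$$\sup_\Delta\Big|\|X\Delta\|_2-\big(\mathbb E\|X\Delta\|_2^2\big)^{1/2}\Big|\le C(G+tr),\qquad\sup_\Delta|\langle w,X\Delta\rangle|\le C\|w\|_2(G+tr),$$
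with probability at least $1-4e^{-t^2}$. The second bound is applied conditionally on $w$.

Take $t=C\sqrt L$ and $n'\ge C\Gamma^2$. Except with probability $e^{-L}/(2L)$, these bounds hold, and also
$$\|w\|_2\le C\sigma\sqrt{n'},\qquad\|X(\theta^\circ-\theta^*)\|_2\le C\zeta\sqrt{n'}.$$
On this event, every $\Delta\in\mathcal T$ satisfies
$$\frac{\|y-X(\theta^\circ+\Delta)\|_2^2-\|y-X\theta^\circ\|_2^2}{n'}\ \ge\ c\varepsilon^2-C\varepsilon\Big(\frac{\Gamma\sigma}{\sqrt{n'}}+\zeta\Big)\ \ge\ \frac c2\,\varepsilon^2 .\tag{4.18}$$
The last step uses $\varepsilon>\varepsilon_{\min}$. By convexity, $\Phi^+\hat v$ is within $\varepsilon/4$ of $\theta^\circ$, and hence within $\varepsilon/2$ of $\theta^*$. A union bound over the rounds gives our main result.

**Theorem 3.** *For every $d\ge2$ there are $C'=C'(d)$ and $C=C(d,c_0)$ with the following property. Consider any isotropic field of $m$ variables, any sites, and the model (2.1)–(2.3). Let $L\ge\log(4p/\delta)$ be an integer, and let $n\ge C(mkL)^{C'}$. Then, with probability at least $1-e^{-L}$,*
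$$\|\hat\theta-\theta^*\|_\Sigma^2\le C(mkL)^{C'}\Big(\frac{\sigma^2}{n}+e^{-2L}B^2\Big).\tag{4.19}$$

Choosing also $L\ge\log(B\sqrt n/\sigma)$ gives:

**Corollary 1.** *Suppose that $n$, $1/\delta$ and $B/\sigma$ are at most polynomial in $p$. Then, uniformly over all isotropic covariances, $\mathrm{poly}(m,k,\log p)$ samples suffice for*
$$\|\hat\theta-\theta^*\|_\Sigma^2\le\sigma^2\,\mathrm{poly}(m,k,\log p)/n$$
*with probability at least $1-1/p$.*

## 5 Optimization Method

The estimator uses the covariance only through inner products among the $e_j$, the spanning functions of the groups, and the projected functions in (4.16). There are polynomially many of these. Each is an integral of an explicit function against $\mu\times du$, and none depends on the data. We treat their values as given with the covariance model, and count arithmetic operations.

Each term of (4.16) is a quadratic form in $\theta$. The minimum over $\mathcal G$ is found by sorting.

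Problem (4.17) is a second-order cone program whose number of variables is $p$ times a moderate factor. By (4.18), it suffices to solve it to additive accuracy $cn'\varepsilon^2/4$. There are at most $2L$ rounds, so the total cost is polynomial in $n$ and $p$.

## 6 Conclusion

In two or more dimensions, isotropy makes sparse prediction tractable however ill-conditioned the design is. The reason is Theorem 2. A few sources cannot concentrate their energy in a very narrow set of directions, so distant clusters cannot hide one another.

The result has limits. The powers of $k$ and $\log p$ are far above those of best subset selection. The covariance must be known up to constant factors. The estimate need not be sparse, so we make no claim about variable selection. On the globe we cover the covariances inherited from $\mathbb R^3$, and not every angular power spectrum. Finally, the proof needs a continuum of directions, and it does not apply to general stationary covariances.
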